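\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hy}{\mathbb{H}^3}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\Mt}{\widetilde M}
\newcommand{\n}{\mathbf{n}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Unique continuation from finitely many flashes for waves
on analytic negatively curved surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that on a closed real analytic surface of negative curvature, a
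nonzero solution of the wave equation can vanish on at most
$Cr^{-5}\log(1/r)$ space-time cylinders of size $r\le 1/2$ whose centers are
at least one unit of time apart. The cylinders are otherwise arbitrary and
need not satisfy any geometric control condition. A non-quantitative version
holds on closed hyperbolic $3$-manifolds when the time gaps are bounded. On
both classes of manifolds, a bounded, uniformly continuous, nonnegative damping
whose space-time averages are bounded below drives every solution weakly to
zero, modulo constants. If the damping is also periodic in time and a
sufficiently high root of it is Lipschitz in time, the energy tends to zero.
\end{abstract}

\section{Introduction}
Let $M$ be a closed connected Riemannian manifold, with Laplacian $\Delta$ and
wave operator $\Box=\p_t^2-\Delta$. Given a bounded function $W(x,t)\ge0$,
consider
\begin{equation}\label{DWE}
\Box u+W(x,t)\p_tu=0,\qquad (u,\p_tu)|_{t=0}\in H^1(M)\times L^2(M).
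\end{equation}
The energy and its rate of change are
\[
E(u,t)=\frac12\int_M|\nabla u|^2+|\p_tu|^2\,dx,\qquad
\frac{d}{dt}E(u,t)=-\int_MW|\p_tu|^2\,dx .
\]

Kleinhenz \cite{K1} proves exponential decay when $W$ is uniformly continuous
and its long time averages along all geodesics are uniformly bounded below.
The proof passes to a limit $W_\infty$ of time translates of $W$, and then
rules out nonconstant free waves that are \emph{invisible}, meaning that their
velocity vanishes on the open space-time set where $W_\infty$ is active.
Geometric control is essential to that step, because it makes the space of
invisible waves finite dimensional.

When $W$ is independent of time, no geometric condition is needed to rule out
invisible waves, since a wave which vanishes on a ball for long enough is zero.
A time dependent damping may instead act in brief, isolated pulses. This raises
a question: \emph{how many times can a nonzero wave vanish, briefly, on a small
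ball?} On a flat torus it can do so forever, as the plane waves $\chi(t-x_1)$
show. The main result of this paper is that on an analytic surface of negative
curvature the number is finite, with a bound independent of the wave.

A \emph{wave} is a distribution $\psi$ on $M\times\R$ with $\Box\psi=0$. A
\emph{flash} of radius $r$ is a set
\[
Q_r(x,t)=B(x,r)\times(t-r,t+r).
\]

\begin{theorem}\label{surface}
Let $M$ be a closed surface with a real analytic metric of negative curvature.
There is $C>0$ with the following property. Suppose $0<r\le\frac12$ and
\[
N\ge Cr^{-5}\log(1/r).
\]
Let $x_1,\dots,x_N\in M$ be any points and let $t_1,\dots,t_N$ be any times
with $t_{j+1}-t_j\ge1$. Then a wave which vanishes on every $Q_r(x_j,t_j)$
vanishes identically.
\end{theorem}

In particular, for any nonzero wave, the radius of the largest ball on which
its Cauchy data vanish at time $t$ tends to $0$ as $|t|\to\infty$. There is
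also a result in dimension three, if the gaps between flashes are bounded.

\begin{theorem}\label{three}
Let $M$ be a closed hyperbolic $3$-manifold, $r>0$ and $T\ge1$. There is $N$
such that, for any $x_1,\dots,x_N\in M$ and any times with
$1\le t_{j+1}-t_j\le T$, a wave which vanishes on every $Q_r(x_j,t_j)$
vanishes identically.
\end{theorem}

Geometric control can fail completely in these theorems. For instance, all the
flashes may lie over one ball which misses a closed geodesic.

Returning to \eqref{DWE}, it is now possible to treat dampings which satisfy
the hypothesis of \cite{K1} only after it is averaged over all geodesics.

\begin{assumption}\label{avg}
There are $T_0,\overline C>0$ such that
$\frac1{T_0}\int_{t_0}^{t_0+T_0}\int_MW\,dx\,dt\ge\overline C$ for all $t_0\ge0$.
\end{assumption}

\begin{theorem}\label{damping}
Let $M$ be as in Theorem \ref{surface} or Theorem \ref{three}. Let $W\ge0$ be
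bounded and uniformly continuous and satisfy Assumption \ref{avg}, and let $u$
solve \eqref{DWE}.
\begin{enumerate}
\item $(\nabla u(t),\p_tu(t))\rightharpoonup0$ weakly in $L^2$ as $t\to\infty$.
\item Suppose also that $W$ is periodic in $t$, and that $W^{1/k}$ is Lipschitz
in $t$, uniformly in $x$, for some $k>2\dim M$. Then $E(u,t)\to0$.
\end{enumerate}
\end{theorem}

Part 2 allows every period, and $\{W>0\}$ can be any nonempty time periodic
open set. No rate is obtained, and energy decay for nonperiodic $W$ is not
proved. The exponent $5$ in Theorem \ref{surface} is not claimed to be sharp,
but $N$ must depend on $r$, see Remark \ref{many}.

The closest earlier results are of two kinds. The Holmgren--John theorem
\cite{John}, extended to smooth metrics by Tataru \cite{Tataru}, continues
vanishing from a timelike segment to the double cone that it spans; see the
survey \cite{LL}. It enlarges a flash only by $O(r)$, and does not connect
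different flashes. The compactness-uniqueness method of \cite{BLR} applies to
disconnected space-time sets \cite{LRLTT,K1,K2}, but requires that they meet
every ray. On an interval, where waves are explicit, unique continuation from
general space-time sets is studied in \cite{HX} and periodic damping in
\cite{PS}. For autonomous damping without geometric control, energy decay
holds on any closed manifold \cite{Lebeau}, and is exponential for regular data
on negatively curved surfaces \cite{Jin,DJN}. The deduction of weak stability
from unique continuation, for intermittent damping, appears in \cite{HST}.

Several ideas in the proofs are borrowed. Detecting the boundary of a support
by analytic singularities comes from the microlocal proof of Holmgren's theorem
\cite{H71,H90}. Playing holes in the past against holes in the future is
reminiscent of \cite{DJ}, although no fractal uncertainty principle is used
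here. Stretching a curve into a unipotent orbit is the method of \cite{Shah},
and Ratner's theorem was applied to supports of semiclassical measures in
\cite{ADM}. The regularity condition in Theorem \ref{damping} is a version in
time of one in \cite{BH}.

\section{Outline of Proof}\label{outline}
Let $D$ be the diameter of $M$, let $\pi:SM\to M$ be the unit tangent bundle,
and let $\gamma_v$ be the geodesic with $\gamma_v'(0)=v$. It is enough to
consider $r\le r_0$, where $r_0\le\frac14$ is a small constant depending on
$M$. Set $\delta=r/8$.

The strategy is to attach to a flash a family of rays which never leave the
support of the wave, and then to show that the other flashes catch one of them.

\begin{definition}
A \emph{front} centered at $x_*$ consists of a $1$-Lipschitz function $f$ on
$\overline B(x_*,3\delta)$ and a compact set $\Lambda\subset SM$, such that
$\pi(\Lambda)=\overline B(x_*,2\delta)$ and
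\begin{equation}\label{calib}
f(\gamma_v(-\delta))=f(\pi v)-\delta,\qquad v\in\Lambda .
\end{equation}
Its \emph{rays} are the geodesics $R_v(t)=\gamma_v(t-f(\pi v))$, $t\in\R$, for
$v\in\Lambda$. The front \emph{avoids} $(x,t)$ if $R_v(t)\notin B(x,r)$ for all
$v\in\Lambda$.
\end{definition}

By \eqref{calib} and the Lipschitz bound, for $v\in\Lambda$,
\begin{equation}\label{upper}
f(z)\le f(\pi v)-\delta+d(\gamma_v(-\delta),z).
\end{equation}
The right side agrees with $f$ at $\pi v$, has gradient $v$ there, and has
Hessian $O(1/r)$ on $B(\pi v,\delta/2)$. So $f$ is locally semiconcave in
$B(x_*,2\delta)$ and the vectors of $\Lambda$ are supergradients.

\begin{proposition}\label{front}
Let $M$ and its metric be real analytic, and let $\psi\ne0$ be a wave vanishing
on $Q_r(x_*,t_*)$. Then there is a front centered at $x_*$, with
$t_*\le f\le t_*+2D$, such that $(R_v(t),t)\in\supp\psi$ for all $v\in\Lambda$
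and $t\in\R$.
\end{proposition}

This is the only use of analyticity. The difficulty that remains is that a
front can have corners at every scale. A corner leaves a gap in the family of
rays, and a flash may fall into the gap. So equidistribution of smooth wave
fronts does not apply. The next two propositions deal with this.

\begin{proposition}\label{catch2}
Let $M$ be a closed negatively curved surface. There are $C_0\ge1$ and
$m\in\mathbb N$ such that the following holds. Suppose
$n\ge C_0r^{-5}\log(1/r)$, $t_{j+1}-t_j\ge1$ for $1\le j<n$, and
$t_+\ge t_n+m(t_n-t_1)$. Then for any $x_1,\dots,x_n,x_+\in M$, no front with
$t_n\le f\le t_n+2D$ avoids all of $(x_1,t_1),\dots,(x_n,t_n),(x_+,t_+)$.
\end{proposition}

\begin{proposition}\label{catch3}
Let $M$ be a closed hyperbolic $3$-manifold. No front avoids every term of a
sequence $(x_j,t_j)_{j\in\Z}$ with $1\le t_{j+1}-t_j\le T$.
\end{proposition}

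When $W$ depends on time, trajectories of \eqref{DWE} are not known to be
precompact. The last proposition takes the place of LaSalle's principle.

\begin{proposition}\label{lasalle}
On any closed connected $M$, let $W\ge0$ be continuous and periodic in
$t\in\R$, with $W^{1/k}$ uniformly Lipschitz in $t$ for some $k>2\dim M$.
Suppose that each finite energy wave with $W\p_t\psi=0$ for $t<0$ is constant.
Then $E(u,t)\to0$ for all solutions of \eqref{DWE}.
\end{proposition}

These propositions are proved in Sections \ref{sfront}--\ref{slasalle}.
Standard results that are used are stated in Appendix \ref{app}.

\begin{proof}[Proof of Theorem \ref{surface}]
Let $n=\lceil C_0r^{-5}\log(1/r)\rceil$, and suppose a wave $\psi\ne0$ vanishes
on $(2m+1)n$ flashes. Divide them into $2m+1$ consecutive blocks of $n$, and
label the block of shortest duration $(x_1,t_1),\dots,(x_n,t_n)$. At least $m$
blocks lie on one side of it. After reversing time if necessary, they come
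later. Then the last flash $(x_+,t_+)$ has $t_+\ge t_n+m(t_n-t_1)$.
Proposition \ref{front}, applied at $(x_n,t_n)$, gives a front which avoids the
centers of all the flashes. This contradicts Proposition \ref{catch2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
Otherwise, for every $n$ some nonzero wave vanishes on flashes centered at
$(x_j^n,t_j^n)$, $|j|\le n$, with $t_0^n=0$ and gaps in $[1,T]$. Proposition
\ref{front} gives fronts $(f_n,\Lambda_n)$ avoiding these points, with
$0\le f_n\le2D$. Extend $f_n$ to a $1$-Lipschitz function on $M$. Along a
subsequence each $(x_j^n,t_j^n)$ converges, $f_n$ converges uniformly and
$\Lambda_n$ converges in the Hausdorff metric. Both \eqref{calib} and avoidance
are closed conditions, so the limit contradicts Proposition \ref{catch3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{damping}]
Let $\tau_n\to\infty$. Let $\psi_n$ be the wave whose data at time $0$ are
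those of $u$ at time $\tau_n$, with the mean of $u(\tau_n)$ subtracted. Along a
subsequence these data converge weakly in $H^1\times L^2$ to the data of a wave
$\psi$. As in \cite{K1}, it can also be arranged that
$W(\cdot,\cdot+\tau_n)\to W_\infty$ locally uniformly.

Since $\int_0^\infty\int_MW|\p_tu|^2<\infty$, the translates
$(W^{1/2}\p_tu)(\cdot+\tau_n)$ tend to $0$ in $L^2_{\rm loc}$. By Duhamel's
formula so does $\p_t\psi_n-\p_tu(\cdot+\tau_n)$. Hence $W_\infty\p_t\psi=0$.
The function $W_\infty$ is uniformly continuous and satisfies Assumption
\ref{avg}. So for some $r>0$ and each $j\ge1$, it is positive on a flash
$Q_r(x_j,t_j)$ with $t_j-j(T_0+1)\in[0,T_0]$. The gaps lie in $[1,2T_0+1]$, so
Theorem \ref{surface} or \ref{three} shows that the wave $\p_t\psi$ is zero.
Then $\Delta\psi=0$ and $\psi$ is constant. This proves part 1.

If $W$ is periodic, the same choice of flashes in $\{W>0,\ t<0\}$ verifies the
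hypothesis of Proposition \ref{lasalle}. This proves part 2.
\end{proof}

\begin{remark}\label{many}
No $N$ works for all $r$. Choose points $(x_j,j)$, $0\le j\le N$, no two of
which lie on a light ray. Let $U(t)$ be the wave group, and let
$\chi_j\in C_c^\infty(B(x_j,3r))$ equal $1$ on $B(x_j,2r)$. On tuples of Cauchy
data $\phi_j\in H^1\times L^2$ supported in $\overline B(x_j,3r)$, define
$(\mathcal T\phi)_i=\phi_i+\chi_i\sum_{j\ne i}U(i-j)\phi_j$. For small $r$,
propagation of singularities shows that $\mathcal T-I$ is compact. So the range
of $\mathcal T$ has finite codimension, and $\mathcal T\phi=(\phi_*,0,\dots,0)$
for some $\phi$ and some $\phi_*\ne0$ supported in $B(x_0,2r)$. The wave with
Cauchy data $\sum_jU(t-j)\phi_j$ is nonzero and vanishes on $Q_r(x_j,j)$ for
$1\le j\le N$.
\end{remark}

\section{Proof of Proposition \ref{front}}\label{sfront}
The front is given by the time at which the wave first returns. Let
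$S=\supp\psi$ and $B=B(x_*,r/2)$, and for $x\in B$ define
\[
f(x)=\inf\{t\ge t_*:(x,t)\in S\}\in[t_*+r,\infty].
\]
Then $\psi$ vanishes near $\{x\}\times(t_*-r,f(x))$, so by (A2) it vanishes on
\[
\{(y,t):t_*-r+d(x,y)<t<f(x)-d(x,y)\}.
\]
If $f(x)>t_*+2D$, this open set contains $M\times\{t_*+D\}$, which forces
$\psi=0$. So $f\le t_*+2D$. If $y\in B$ then $d(x,y)<r$, and the same set shows
that $f(y)\ge f(x)-d(x,y)$. So $f$ is $1$-Lipschitz.

Call $x\in B$ a \emph{contact point} if $f-\varphi$ has a local minimum at $x$
for some smooth $\varphi$. Contact points are dense, as is seen by minimizing
$f+Kd(\cdot,y)^2$ near any $y\in B$, with $K$ large. At a contact point
$(x,f(x))\in S$, and nearby points $(y,t)\in S$ have $t\ge f(y)$. So the
restriction of $\varphi(y)-t$ to $S$ has a local maximum at $(x,f(x))$. By (A1),
\begin{equation}\label{contact}
|\nabla\varphi(x)|=1,\qquad
\big(\gamma_{\nabla\varphi(x)}(t-f(x)),t\big)\in S\quad\text{for all }t\in\R .
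\end{equation}

Now take any $x\in\overline B(x_*,2\delta)$ and minimize
$f(y)+(d(x,y)^2+\e^2)^{1/2}$ over $y\in\overline B(x,\delta)\subset B$. The
gradient of the second term has length less than $1$, so by \eqref{contact} the
minimum is not interior. Hence $f(y)+\delta\le f(x)+\e$ for some $y$ with
$d(x,y)=\delta$. Letting $\e\to0$ and using the Lipschitz bound gives
$v\in S_xM$ with
\[
f(\gamma_v(-s))=f(x)-s,\qquad0\le s\le\delta .
\]
If $x$ is a contact point, this implies $\langle\nabla\varphi(x),v\rangle\ge1$,
and so $v=\nabla\varphi(x)$.

Let $\Lambda$ consist of the unit vectors $v$ over $\overline B(x_*,2\delta)$
which satisfy \eqref{calib} and have $(R_v(t),t)\in S$ for all $t$. This set is
compact. Its projection contains all contact points of
$\overline B(x_*,2\delta)$, and so is the whole ball. \qed

\section{Proof of Proposition \ref{catch2}}\label{s2}
Suppose there is such a front. The single distant flash will prevent its rays
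from spreading in the future. They must then spread in the past, over a set too
large to avoid the other $n$ flashes. Constants $c,C$ depend only on $M$.

Lift the front to the universal cover $\Mt$. Choose $v_*\in\Lambda$ over the
center $x_*$, put $o=\gamma_{v_*}(-\delta)$, and translate time so that
$f(o)=0$. With $L=t_n-t_1$,
\begin{equation}\label{times}
-L-2D\le t_1<\dots<t_n\le0,\qquad t_+\ge mL-2D,\qquad L\ge\log(1/r)\ge1 .
\end{equation}
Let $\n(0)$ be the unit vector at $o$ pointing to $x_*$. Let $\sigma$ be a unit
speed geodesic with $\sigma(0)=o$ and $\sigma'(0)\perp\n(0)$, and let $\n(s)$
be the parallel transport of $\n(0)$ along $\sigma$. Write
\[
v(s,p)=p\,\sigma'(s)+\sqrt{1-p^2}\,\n(s).
\]

\begin{lemma}\label{slice}
Let $\rho=c_0r$, with $c_0\le\frac1{16}$ small enough depending on $M$. Every
vector of $\Lambda$ over $\sigma([-\rho,\rho])$ equals $v(s,p)$ for some
$|p|\le\frac12$. For two such vectors with $s<s'$, $p'-p\le C(s'-s)/r$.
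\end{lemma}

\begin{proof}
Use Fermi coordinates $z=(z_1,z_2)$, in which $\sigma(s)=(s,0)$ and
$\n=\p_{z_2}$. Let $\xi$ be the components of a vector of $\Lambda$ over
$z=(s,0)$, where $|s|\le\rho$. By \eqref{upper},
\begin{equation}\label{par}
f(z')\le f(z)+\xi\cdot(z'-z)+C|z'-z|^2/r,\qquad|z'|\le2\rho .
\end{equation}
Also $f(x_*)=\delta$, so $f(z')\ge\delta-d(x_*,z')\ge z_2'-C|z'|^2/r$.
Comparing these shows that $\xi=(0,1)$ when $z=0$, and therefore
$|f(z')-z_2'|\le C\rho^2/r$ for $|z'|\le2\rho$. Inserting this in \eqref{par},
for all $z'$ with $|z'-z|=\rho$, gives $|\xi-(0,1)|\le C\rho/r\le\frac12$. The
last claim follows by adding \eqref{par} to the same inequality with the two
vectors interchanged.
\end{proof}

Let $K=\{(s,p):|s|\le\rho,\ v(s,p)\in\Lambda\}$. It is compact and has a point
over every $s\in[-\rho,\rho]$.

For $w\in S\Mt$, let $e(w)\in S_o\Mt$ be the vector whose geodesic is forward
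asymptotic to $\gamma_w$. The distance between forward asymptotic geodesics is
convex and bounded for $t\ge0$, so it is nonincreasing. For $v=v(s,p)$ with
$(s,p)\in K$ the ray satisfies $d(R_v(0),o)\le2\rho\le r/8$. So for $t\ge0$,
\begin{equation}\label{shadow}
d(\gamma_w(t),\gamma_{e(w)}(t))\le d(\pi w,o),\qquad
d(R_v(\pm t),\gamma_{e(\pm v)}(t))\le r/8 .
\end{equation}
Define the forward and backward angles $a(s,p),b(s,p)\in(-\pi/2,\pi/2)$ by
\[
e(v(s,p))=\sin a\ \sigma'(0)+\cos a\ \n(0),\qquad
e(-v(s,p))=\sin b\ \sigma'(0)-\cos b\ \n(0).
\]

\begin{lemma}\label{angles}
There is $c_1>0$ such that, if $(s,p),(s',p')\in K$ have angles $a,b$ and
$a',b'$, and $s<s'$, then
\begin{align}
\max(a'-a,\,b'-b)&\ge c_1(s'-s),\label{spread}\\
a'-a&\le C(s'-s)/r.\label{onesided}
\end{align}
\end{lemma}

\begin{proof}
By (A3), $a$ and $b$ are $C^1$. Let $q=\sqrt{1-p^2}$. At $s=0$, $a=\arcsin p=-b$,
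so $\p_pa=-\p_pb=1/q$. A variation $(\dot s,\dot p)$ of $v(s,p)$ produces a
Jacobi field whose normal part has initial data $J=q\dot s$, $J'=\dot p/q$. It
fixes the forward endpoint to first order when $J'=-u_+J$, and the backward
endpoint when $J'=u_-J$, where $c\le u_\pm\le C$. Hence $\p_sa=u_+q$ and
$\p_sb=u_-q$ at $s=0$. By continuity and the compactness of $SM$, for $r_0$
small,
\[
c_1\le\p_sa,\ \p_pa,\ \p_sb,\ -\p_pb\le C\qquad\text{on }|s|\le r_0,\ |p|\le\tfrac12 .
\]
If $p'\ge p$ this gives $a'-a\ge c_1(s'-s)$, and if $p'\le p$ it gives
$b'-b\ge c_1(s'-s)$. It also gives $a'-a\le C(s'-s)+C\max(p'-p,0)$, so
\eqref{onesided} follows from Lemma \ref{slice}.
\end{proof}

Choose $\kappa\ge1$ so that the curvature is at least $-\kappa^2$, and set
\[
\eta=\frac r8\,e^{-\kappa(L+2D)}.
\]
Let $\mu$ be the Liouville probability measure and $\phi_t$ the geodesic flow.
For $j\in\{1,\dots,n,+\}$ choose $F_j:SM\to[0,1]$, supported over $B(x_j,r/2)$,
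with $cr^2\le\int F_j\,d\mu\le Cr^2$ and $\|F_j\|_{C^1}\le C/r$.

\begin{lemma}\label{future}
If $m$ is large enough depending on $M$, then $a(s',p')-a(s,p)\le\eta$ for all
$(s,p),(s',p')\in K$ with $s<s'$.
\end{lemma}

\begin{proof}
Suppose this fails for some pair. The first claim is that $a$ takes on $K$
every value $\alpha$ with $a(s,p)<\alpha<a(s',p')$. If $\alpha$ is omitted,
then $K_+=K\cap\{a>\alpha\}$ is compact. Let $s_1$ be the infimum of those
$s''>s$ over which $K_+$ has a point. By \eqref{onesided}, $s_1>s$. By
compactness, $K_+$ has a point over $s_1$. By \eqref{onesided} again, the
points of $K$ over any $s''$ slightly less than $s_1$ belong to $K_+$. This
contradicts the choice of $s_1$.

So the vectors $e(v(s,p))$, $(s,p)\in K$, cover an arc $I\subset S_o\Mt$ of
length $\eta$. The map $e$ is $C^1$ and is the identity on $S_o\Mt$. Hence
\[
\{w\in S\Mt:d(\pi w,o)<r/8,\ e(w)\in I\}
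\]
contains a ball of radius $c\eta$. Choose $F\ge0$, supported in the image of
this ball in $SM$, with $\int F\,d\mu\ge c\eta^3$ and $\|F\|_{C^1}\le C/\eta$.
By (A4),
\[
\int(F_+\circ\phi_{t_+})F\,d\mu\ge cr^2\eta^3-Ce^{-\beta t_+}(r\eta)^{-1}.
\]
By \eqref{times}, $\log(1/r)\le\log(1/\eta)\le CL$ and $t_+\ge mL-2D$. So the
right side is positive when $m$ is large. Then some $w$ in the set above has
$\gamma_w(t_+)$ over $B(x_+,r/2)$. By \eqref{shadow}, a ray of the front is
within $r/4$ of $\gamma_w$ at time $t_+$. So the front does not avoid
$(x_+,t_+)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{catch2}]
Choose points $(s_i,p_i)\in K$, with the $s_i$ increasing in steps of
$2\eta/c_1$ across $[-\rho,\rho]$. There are at least $c_1\rho/\eta$ of them.
By \eqref{spread} and Lemma \ref{future}, their backward angles increase by at
least $2\eta$ at each step. Write $v_i=v(s_i,p_i)$. The open arcs of radius
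$\eta$ about the vectors $e(-v_i)$ are then disjoint, and their union $I_-$ has
length at least $2c_1\rho$. So
\[
V=\{w\in S\Mt:d(\pi w,o)<r/8,\ e(-w)\in I_-\}
\]
projects injectively to a subset of $SM$ which, by (A3), has measure at least
$cr^3$.

Let $w\in V$, and choose $i$ with $e(-w)$ within $\eta$ of $e(-v_i)$. By
comparison, the geodesics from $o$ in these two directions are at distance at
most $\eta\sinh(\kappa t)/\kappa\le r/8$ for $0\le t\le L+2D$. With
\eqref{shadow} and \eqref{times} this gives
\[
d(\gamma_w(t_j),R_{v_i}(t_j))\le3r/8,\qquad1\le j\le n .
\]
Since the front avoids each $(x_j,t_j)$, the function
$\Sigma=\sum_{j=1}^nF_j\circ\phi_{t_j}$ vanishes on the image of $V$.

On the other hand, $\int\Sigma\,d\mu\ge cnr^2$. By (A4) and the trivial bound,
the covariance of the $i$th and $j$th terms is at most
$C\min(r^2,r^{-2}e^{-\beta|i-j|})$. So $\Sigma$ has variance at most
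$Cnr^2\log(1/r)$. By Chebyshev's inequality,
\[
cr^3\le\mu\{\Sigma=0\}\le\frac{C\log(1/r)}{nr^2}.
\]
This is impossible when $C_0$ is large.
\end{proof}

\section{Proof of Proposition \ref{catch3}}\label{s3}
In dimension three a front can spread in one direction in the future and in
another in the past. It will be shown that its rays must then join two circles
at infinity, and that this is incompatible with the symmetry of the Hessian of
$f$.

After passing to a double cover, $M=\Gamma\backslash\Hy$ with
$\Gamma\subset G=PSL_2(\C)$. Use the upper half space $\C\times(0,\infty)$,
with base point $o=(0,1)$. Let $X=\Gamma\backslash G$, and write $\pi(\Gamma g)$
for the image of $go$ in $M$. Let $\alpha_t$ and $u_z$ be the M\"obius maps
$w\mapsto e^{-t}w$ and $w\mapsto w+z$. Then $t\mapsto g\alpha_to$ is a unit
speed geodesic with forward endpoint $g(0)$, and
\begin{equation}\label{comm}
u_z\alpha_t=\alpha_tu_{e^tz}.
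\end{equation}
Let $H=PSL_2(\R)$ and $U=\{u_s:s\in\R\}$. Let $\mathcal C$ be the family of
circles $g(\R\cup\{\infty\})$ for which $\Gamma gH$ is closed in $X$. By (A5)
it is countable. Fix a sequence $(x_j,t_j)$ as in the proposition.

\begin{lemma}\label{circle}
Let $g\in G$, and let $Z\subset\C$ satisfy $\operatorname{dist}(s,Z)/|s|\to0$
as $s\to0$ in $\R$. Suppose $\pi(\Gamma gu_z\alpha_{t_j})\notin B(x_j,r/2)$
whenever $z\in Z$ and $t_j\ge0$. Then $g(0)$ lies on a circle of $\mathcal C$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of limit points of $\Gamma g\alpha_t$ as $t\to+\infty$.
It is compact and connected. Let $y=\lim\Gamma g\alpha_{\tau_n}\in\Omega$. For
each $s\in\R$ there are $z_n\in Z$ with $e^{\tau_n}z_n\to s$, and by
\eqref{comm}, $\Gamma gu_{z_n}\alpha_{\tau_n}\to yu_s$. Given $R>0$, choose
$j_n$ with $t_{j_n}-\tau_n\in[R,R+T]$, and pass to a subsequence along which
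$(x_{j_n},t_{j_n}-\tau_n)\to(x,t)$. Then $\pi(yu_s\alpha_t)\notin B(x,r/2)$ for
all $s$. Therefore
\begin{equation}\label{miss}
\pi(\overline{yU}\alpha_t)\text{ misses a ball of radius $r/2$, for arbitrarily large }t .
\end{equation}
In particular $\overline{yU}\ne X$. By (A5), $\overline{yU}=Yu_{i\theta}$, where
$Y$ is a closed $H$-orbit and $\theta\in\R$.

Suppose $\theta\ne0$. Then $\overline{yU}\alpha_t=Yu_{ie^t\theta}$. For fixed
$y_0\in Y$, this set contains the points
\[
y_0\alpha_\tau u_su_{ie^t\theta}=y_0u_z\alpha_\tau,\qquad
z=e^{-\tau}(s+ie^t\theta),\quad s\in\R,\quad0\le\tau\le r/8 .
\]
These $z$ fill a strip whose width tends to infinity with $t$. The group
$\{u_z:z\in\C\}$ acts minimally on the compact space $X$. So for large $t$ the
points $\pi(y_0u_z)$ are $r/8$-dense in $M$. The factor $\alpha_\tau$ moves
them by at most $r/8$, which contradicts \eqref{miss}. Thus $\theta=0$ and
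$y\in Y$.

So $\Omega$ is covered by the closed $H$-orbits, which are disjoint and
countable in number. By (A6) it lies in a single one, $Y$. This is a compact
submanifold of $X$, and $\Gamma g\alpha_t$ eventually stays in a tubular
neighborhood of it. Lifting to $G$, the path $g\alpha_t$ eventually stays a
bounded distance from one coset $g'H$ over $Y$. So the geodesic $g\alpha_to$
stays a bounded distance from the plane $g'Ho$, and ends on its boundary circle.
\end{proof}

\begin{proof}[Proof of Proposition \ref{catch3}]
Suppose a front avoids the sequence, and lift it to $\Hy$. For each
$x\in B(x_*,2\delta)$ choose $v(x)\in\Lambda$ over $x$. Let
$a(x),b(x)\in\p\Hy$ be the forward and backward endpoints of its geodesic. By
(A7), at almost every $x$ the field $v$ equals $\nabla f$ and is
differentiable, with symmetric covariant derivative $A$. Since $|v|=1$, $Av=0$.
For $\xi\perp v$ the corresponding Jacobi field, in a parallel frame, is
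\[
\tfrac12e^t(I+A)\xi+\tfrac12e^{-t}(I-A)\xi .
\]
So $da$ and $db$ vanish on $v$, and on $v^\perp$ they are nonzero multiples of
$I+A$ and $I-A$. Here tangent directions to $\p\Hy$ at the two endpoints are
identified with directions in $v^\perp$ by parallel transport.

Suppose $da\ne0$ at such a point $x$. Choose $g\in G$ with
$g\alpha_to=R_{v(x)}(t)$. After rotating $g$ about this geodesic, the range of
$d(g^{-1}a)$ contains $\R$. Let $Z$ be the set of values $g^{-1}a(x')$ for $x'$
near $x$. Then $\operatorname{dist}(s,Z)/|s|\to0$. For $z=g^{-1}a(x')$, the
geodesics $gu_z\alpha_to$ and $R_{v(x')}(t)$ have the same forward endpoint. If
$x'$ is close enough to $x$ they are within $r/2$ at $t=0$, and so for all
$t\ge0$. By Lemma \ref{circle}, $a(x)$ lies on a circle of $\mathcal C$.

For any circle $C_1$, the range of $da$ is tangent to $C_1$ at each density
point of $a^{-1}(C_1)$ where $a$ is differentiable. Since $\mathcal C$ is
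countable, $da$ has rank at most $1$ almost everywhere. Reversing time in Lemma
\ref{circle} gives the same conclusions for $b$. Thus $I+A$ and $I-A$ are both
singular on the plane $v^\perp$, and $A$ has eigenvalues $1$ and $-1$ there.
The ranges of $da$ and $db$ are the two eigenlines, which are orthogonal.

It follows that there are $C_1,C_2\in\mathcal C$ and a set of positive measure
which $(a,b)$ maps into $C_1\times C_2$ with rank $2$, and on which the
tangents to $C_1$ at $a$ and to $C_2$ at $b$ are orthogonal under parallel
transport. A map is Lipschitz on each of countably many pieces of the set where
it is differentiable, so the coarea formula applies. It shows that the image
has positive measure in $C_1\times C_2$. By Fubini's theorem, there is
$a_0\in C_1$ such that $(a_0,b)$ is in the image for infinitely many $b$. If
$C_1\ne C_2$, it can be chosen outside $C_2$.

Move $a_0$ to $\infty$ by an isometry. Then $C_1$ is a line, and $C_2$ is
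either the same line or a Euclidean circle. The geodesics ending at $\infty$
are vertical, and parallel transport along them preserves horizontal
directions. So the tangent to $C_2$ is perpendicular to the line $C_1$ at
infinitely many points. This is impossible in both cases.
\end{proof}

\section{Proof of Proposition \ref{lasalle}}\label{slasalle}
The energy that remains at infinite time will be written as an integral over a
Floquet parameter, and the integrand shown to vanish almost everywhere.
Functions are complex valued in this section.

\begin{lemma}\label{dense}
Let $h\in L^2$ range over functions compactly supported in
$M\times(-\infty,0)$, and solve $\Box u=W^{1/2}h$ with $u=0$ for $t\ll0$. The
data $(u,\p_tu)|_{t=0}$ are dense in the energy space $(H^1/\C)\times L^2$.
\end{lemma}

\begin{proof}
The energy inner product of these data with those of a wave $\psi$ is
$\iint W^{1/2}h\,\overline{\p_t\psi}$. If it vanishes for all $h$, then
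$W\p_t\psi=0$ for $t<0$, and $\psi$ is constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lasalle}]
Energy is nonincreasing, so it is enough to treat the data in Lemma
\ref{dense}. Continue $u$ to $t>0$ by \eqref{DWE}, and put $h=-W^{1/2}\p_tu$
there. Let $v=\p_tu$ and $y=W^{1/2}v$. Then $\Box u=W^{1/2}h$ on $M\times\R$,
both $h$ and $y$ belong to $L^2(M\times\R)$, and
\[
\lim_{t\to\infty}E(u,t)=\re\langle h,y\rangle .
\]

Let $P$ be the period, $\omega=2\pi/P$ and $\mathbb T=\R/P\Z$. For
$z=\theta-i\e$ with $\e>0$, define
\[
v_z(x,t)=\sum_{n\in\Z}e^{-iz(t+nP)}v(x,t+nP)\in L^2(M\times\mathbb T),
\]
and likewise $h_z$ and $y_z$. Periodicity gives $y_z=W^{1/2}v_z$. By Parseval's
identity, $h_\theta$ and $y_\theta$ are also defined for almost every real
$\theta$, and
\begin{equation}\label{parseval}
\langle h,y\rangle=\frac1\omega\int_0^\omega\langle h_\theta,y_\theta\rangle\,d\theta .
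\end{equation}
Since $e^{-\e t}h\to h$ and $e^{-\e t}y\to y$ in $L^2$, there is a sequence
$\e\to0$ along which $h_z\to h_\theta$ and $y_z\to y_\theta$ in
$L^2(M\times\mathbb T)$, for almost every $\theta$.

Let $-\Delta e_j=\lambda_j^2e_j$, with $(e_j)$ an orthonormal basis. The
equation $\Box v=\p_t(W^{1/2}h)$ says that $v_z=m_z(W^{1/2}h_z)$, where $m_z$
multiplies $e^{il\omega t}e_j$ by
\[
m_z(l,j)=\frac i2\left(\frac1{\lambda_j-z-l\omega}-\frac1{\lambda_j+z+l\omega}\right).
\]
Fix $\nu$ with $\dim M<\nu<k/2$. The measures of the sets
$\{\theta\in[0,\omega]:|\theta+l\omega\pm\lambda_j|<\langle l\rangle^{-\nu}\}$
sum, over $l$ and $j$, to at most $C\sum_j\langle\lambda_j\rangle^{-\nu}$. This
is finite by Weyl's law. By the Borel--Cantelli lemma, for almost every $\theta$,
\[
|m_z(l,j)|\le C_\theta\langle l\rangle^\nu\qquad\text{for all }l,\ j\text{ and }\e\ge0 .
\]
Fix $\theta$ with all these properties. Then, along the chosen sequence,
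$v_z\to v_\theta:=m_\theta(W^{1/2}h_\theta)$ in $H^{-\nu}(\mathbb T;L^2(M))$.

Let $J_s$ be convolution in $t$ with $s^{-1}\chi(t/s)$, where
$\chi\in C_c^\infty(-1,1)$ is even, nonnegative and has integral $1$. Its
multiplier is real and that of $m_\theta$ is imaginary, so
\begin{equation}\label{skew}
\re\langle h_\theta,W^{1/2}J_sv_\theta\rangle=0 .
\end{equation}
It remains to show that $W^{1/2}J_sv_\theta\to y_\theta$ in $L^2$ as $s\to0$.
Let $\ell>0$ be a Lipschitz constant for $W^{1/k}$ in $t$, and let
$A_s=\{W^{1/k}>2\ell s\}$. Outside $A_s$,
\[
\|W^{1/2}J_sv_\theta\|_{L^2(A_s^c)}\le Cs^{k/2}s^{-\nu}\|v_\theta\|_{H^{-\nu}}\to0 .
\]
If $(x,t)\in A_s$ and $|t-t'|\le s$, then $W(x,t')\ge2^{-k}W(x,t)$. So the
operators $K_s=1_{A_s}W^{1/2}J_sW^{-1/2}$ are well defined on $L^2$, with norm
at most $2^{k/2}$. The identity $1_{A_s}W^{1/2}J_sv_z=K_sy_z$ passes to the
limit $z=\theta$. As $s\to0$, $K_s\varphi\to1_{\{W>0\}}\varphi$ for continuous
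$\varphi$ by dominated convergence, and hence for all $\varphi\in L^2$. Since
$y_\theta$ vanishes on $\{W=0\}$, $K_sy_\theta\to y_\theta$.

So \eqref{skew} gives $\re\langle h_\theta,y_\theta\rangle=0$ for almost every
$\theta$, and \eqref{parseval} completes the proof.
\end{proof}

\appendix
\section{Standard Results}\label{app}
\subsection{Analytic Singularities}
Here $M$ and its metric are real analytic and $\psi$ is a wave.
\begin{enumerate}
\item[(A1)] Suppose $\Phi$ is a real $C^2$ function whose restriction to
$\supp\psi$ has a local maximum at $z$, and $d\Phi(z)\ne0$. Then $(z,d\Phi(z))$
is in the analytic wave front set $WF_A(\psi)$ \cite[Theorem 8.5.6$'$]{H90}.
This set lies over $\supp\psi$, is contained in the characteristic set of
$\Box$ \cite[Theorem 8.6.1]{H90}, and is a union of complete null
bicharacteristics \cite{H71}.
\item[(A2)] If $\psi$ vanishes near $\{x\}\times(t',t'')$, then it vanishes on
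$\{(y,t):t'+d(x,y)<t<t''-d(x,y)\}$. This is the global Holmgren--John theorem;
see \cite{John,Tataru,LL}.
\end{enumerate}

\subsection{Dynamics and Measure Theory}
In (A3) and (A4), $M$ is a closed negatively curved surface and the notation is
that of Section \ref{s2}. In (A5) it is that of Section \ref{s3}.
\begin{enumerate}
\item[(A3)] The horocycle foliations, and so the weak stable and unstable
foliations, are $C^1$ \cite{HP}. Hence $w\mapsto(\pi w,e(w))$ is a $C^1$
diffeomorphism from $S\Mt$ to $\Mt\times S_o\Mt$, jointly $C^1$ in $o$. By
compactness its bounds on $d(\pi w,o)\le1$ are uniform in $o$. The kernel of
$de$ is spanned by the flow direction and the stable Jacobi field. By
comparison, stable and unstable normal Jacobi fields satisfy $J'=-u_+J$ and
$J'=u_-J$, with $c\le u_\pm\le C$.
\item[(A4)] There are $C,\beta>0$ such that, for $F,\widetilde F\in C^1(SM)$
\cite{Dolgopyat,Liverani},
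\[
\Big|\int(F\circ\phi_t)\widetilde F\,d\mu-\int F\,d\mu\int\widetilde F\,d\mu\Big|
\le Ce^{-\beta|t|}\|F\|_{C^1}\|\widetilde F\|_{C^1}.
\]
\item[(A5)] The closure of a $U$-orbit in $X$ is either $X$ or $Yu_{i\theta}$,
with $Y$ a closed $H$-orbit and $\theta\in\R$. Every orbit of
$\{u_z:z\in\C\}$ is dense. There are at most countably many closed $H$-orbits.
See \cite{Ratner} and, for this form, \cite[Theorems 1.2 and 1.7]{LO}.
\item[(A6)] A compact connected metric space which is covered by countably many
pairwise disjoint closed sets is contained in one of them \cite{Sierpinski}.
\item[(A7)] For a locally semiconcave function $f$, at almost every point $f$
is differentiable, and every selection of supergradients is differentiable with
symmetric derivative. This is Alexandrov's theorem
\cite[Theorems 14.1 and 14.25]{Villani}.
\end{enumerate}

\end{document}
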